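\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}} \newcommand{\bI}{\mathbf{I}}
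\newcommand{\bJ}{\mathbf{J}} \newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}} \newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}} \newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}} \newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}} \newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}} \newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\br}{\mathbf{r}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}} \newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\RR}{\mathrm{RR}} \newcommand{\WR}{\mathrm{WR}}

\title{Spectral shrinkage and inflation in mini-batch gradient descent with random reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

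\begin{document}
\maketitle

\begin{abstract}
In least squares regression, the mean iterate of mini-batch gradient descent with random reshuffling is driven by a cross-covariance matrix $\bZ$, which takes the place of the sample covariance matrix $\bW$. Lok, Sonthalia and Rebrova observed in two asymptotic regimes that the spectrum of $\bZ$ looks like a shrunken copy of the spectrum of $\bW$. We ask how large the $i$th eigenvalue of $\bZ$ can be, for arbitrary data, given the $i$th eigenvalue of $\bW$. Whenever the individual updates are non-expansive, we show that shrinkage holds for sums of top eigenvalues and for every eigenvalue above an explicit threshold. Below the threshold eigenvalues can grow, and we find their largest possible value exactly, for every number of mini-batches and every such step size. This gives a speed limit for reshuffling. On every noiseless problem, with a step size at most the inverse smoothness constant, it improves the spectral gap of sampling with replacement by a factor less than $e-1$, both in mean and in mean square. The constant is optimal.
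\end{abstract}

\section{Introduction}

Mini-batch gradient descent is usually run with \emph{random reshuffling}: each epoch visits every mini-batch once, in a fresh random order. The steps within an epoch are then dependent, and even the mean of the iterates is hard to describe.

For least squares regression, Lok, Sonthalia and Rebrova~\cite{LSR24} reduced the mean dynamics to a single matrix. With $B$ mini-batches and step size $\alpha$, an epoch multiplies the mean error by $\bI - B\alpha\bZ$, where $\bZ$ is a non-commutative polynomial in the mini-batch covariance matrices $\bW_1, \dots, \bW_B$. The matching step of full-batch gradient descent multiplies the error by $\bI - B\alpha\bW$. They found that the eigenvalues of $\bZ$ are smaller than those of $\bW$ when the sample size grows with the dimension fixed. They also saw a similar effect numerically for two batches of high-dimensional Gaussian data.

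This raises a deterministic question. \emph{Does reshuffling always shrink the spectrum? If not, which eigenvalues can grow, and by how much?} The eigenvalues of $\bZ$ are the rates at which different directions are learned. The question is therefore how much faster reshuffling can make gradient descent, whereas the literature has concentrated on whether it can make it slower.

\paragraph{Contributions.}
Let $L$ bound the norms of the $\bW_b$. Our only standing assumption is $\alpha L \le 2$.
\begin{itemize}[leftmargin=*]
\item \textbf{The exact limit on inflation.} An eigenvalue $\lambda < L/B$ of $\bW$ can grow, and this already happens in the Gaussian experiment of~\cite{LSR24} (Remark~\ref{rmk:typical}). Our main result (Theorem~\ref{thm:small}) is that the largest possible growth factor is exactly
\[
\frac1B \sum_{j=0}^{B-1} \Big( 1 + \frac{\alpha (L - B\lambda)}{B-1} \Big)^j .
\]
It is attained by equicorrelated features.

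\item \textbf{The sense in which shrinkage always holds.} Every eigenvalue above $L/B$ decreases, and we give the best bound that does not depend on $B$ (Theorem~\ref{thm:large}). The spectrum of $\bZ$ is also weakly majorized by that of $\bW$ (Proposition~\ref{prop:major}).

\item \textbf{A speed limit for reshuffling.} For $\alpha L \le 1$, we determine the largest factor by which reshuffling can improve the spectral gap of sampling with replacement, in mean and in mean square (Theorem~\ref{thm:speed}). It is $3/2$ for two batches, $19/12$ for three, and increases to $e-1$. We also show that over-relaxation cannot accelerate shuffled coordinate descent by more than a constant factor on any quadratic (Remark~\ref{rmk:sor}), and we extend a two-batch variance bound of~\cite{LSR24} to all $B$ (Corollary~\ref{cor:var}).
\end{itemize}

\subsection{Related works}

\paragraph{Is reshuffling at least as fast?}
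Recht and R\'e~\cite{RR12} conjectured a matrix arithmetic--geometric mean inequality under which sampling without replacement is never slower in mean. The conjecture is false~\cite{LL20, DS20}. Its small step size version~\cite{YSJ21} is true~\cite{Pen26}, and holds up to $\alpha L$ of order $B^{-1/2}$~\cite{Liu26}. These works, like the convergence guarantees in~\cite{OZ17, KLY25}, concern upper bounds on the error under reshuffling. Our speed limit goes in the opposite direction and holds for every instance.

\paragraph{Solvable instances.}
Randomly permuted coordinate descent has been analyzed in detail on permutation-invariant Hessians~\cite{LW19, GOVW20}. The closest result to ours is due to G\"urb\"uzbalaban, Ozdaglar, Vanli and Wright~\cite[Proposition~4.3]{GOVW20}. For constant negative off-diagonal entries, they showed that the speed-up over independent sampling tends to a number in $[3/2, e-1)$ as the Hessian becomes singular, and that this number tends to $e-1$ with the dimension. Our extremal example and its rate are theirs. What we prove is that no other instance does better. Exact constants for several shuffling schemes on isotropic Gaussian data are obtained by free probability in~\cite{DABR26}.

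\paragraph{Bounds for arbitrary data.}
Sun, Luo and Ye~\cite{SLY20} proved that the mean of a randomly ordered product of orthogonal projections has no eigenvalue below $-1/3$. In our notation, $B\alpha\norm{\bZ} \le 4/3$ when each $\alpha\bW_b$ is a projection. We borrow two of their ideas: working with the averaged inverse of a triangular matrix, and removing one block at a time by bounding a Jordan product (for which they use~\cite{Str62}). Our induction also varies the step size, which is what makes it exact.

\section{Model} \label{sec:model}

We use the setting of~\cite{LSR24}, with deterministic features. The responses are $\by = \bX\bbeta_* + \boldeta$ with $\zero \ne \bX \in \reals^{n \times p}$. The rows are split into $B \ge 2$ mini-batches $(\bX_b, \by_b)$ of equal size. Let $\bW_b := \frac Bn \bX_b^\tran \bX_b$ and $\bW := \frac1B \sum_b \bW_b$. A step on mini-batch $b$ is
\[
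\bbeta \mapsto \bbeta - \frac{B\alpha}{n} \bX_b^\tran (\bX_b \bbeta - \by_b),
\]
and an epoch takes these steps in the order $\tau(1), \dots, \tau(B)$ given by a uniformly random permutation $\tau$. Define
\[
\Pi_b := \E_\tau \prod_{j < \tau^{-1}(b)} (\bI - \alpha \bW_{\tau(j)}), \qquad
\tX_b := \bX_b \Pi_b, \qquad
\bZ := \frac1n \tX^\tran \bX,
\]
where products run from right to left and $\tX$ stacks the modified mini-batches $\tX_b$.

Fix $L$ with $\bW_b \preceq L\bI$ for all $b$. Throughout, we assume that
\begin{equation} \label{eq:omega}
\omega := \alpha L \in (0, 2],
\end{equation}
so that every step is non-expansive. Since $\bW_b \preceq B\bW$, this covers every $\alpha$ for which full-batch gradient descent with step size $B\alpha$ converges. Any positive semidefinite matrices can occur as $\bW_1, \dots, \bW_B$, so our results are also statements about arbitrary matrices $\zero \preceq \bA_b \preceq \omega\bI$, with $\bA_b := \alpha\bW_b$.

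Eigenvalues are listed in decreasing order, and $x_i := B\alpha\,\lambda_i(\bW)$. Our bounds involve the functions
\begin{equation} \label{eq:kappa}
\kappa_B(h) := \frac1B \sum_{j=0}^{B-1} \Big(1 - \frac{h}{B-1}\Big)^j = \int_0^1 \Big(1 - \frac{sh}{B-1}\Big)^{B-1} \mathrm{d}s,
\qquad
\kappa_\infty(h) := \int_0^1 e^{-sh}\,\mathrm{d}s .
\end{equation}
For $h < 0$, $\kappa_B(h)$ exceeds $1$ and increases with $B$ to $\kappa_\infty(h) = (1 - e^{-h})/h$.

\paragraph{Outline.}
Section~\ref{sec:analysis} first expresses $\bZ$ through a weight matrix on the samples and presents the extremal example. Sections~\ref{sec:small} and~\ref{sec:large} treat the small and the large eigenvalues, and Section~\ref{sec:speed} gives the speed limit. The proofs are in the appendices.

\section{Analysis of the spectrum under random reshuffling} \label{sec:analysis}

Let $\bY := \sqrt{B\alpha/n}\,\bX$, and let $\bE_b$ be the coordinate projector of $\reals^n$ onto the rows of mini-batch $b$, so that $\bA_b = \bY^\tran \bE_b \bY$. We split the Gram matrix into its parts within and between batches:
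\begin{equation} \label{eq:GDH}
\bG := \bY\bY^\tran, \qquad \bD := \sum_b \bE_b \bG \bE_b, \qquad \bH := \bG - \bD .
\end{equation}
Then $\zero \preceq \bD \preceq \omega\bI$, and hence $\bH \succeq \bG - \omega\bI \succeq -2\bI$. Define
\begin{equation} \label{eq:K}
\bN_\tau := \sum_{i > j} \bE_{\tau(i)} \bH \bE_{\tau(j)}, \qquad \bK := \E_\tau (\bI + \bN_\tau)^{-1}.
\end{equation}

\begin{lemma} \label{lem:K}
The matrix $\bK$ is symmetric and positive semidefinite with unit diagonal, and
\[
\tX = \bK\bX, \qquad B\alpha\bZ = \bY^\tran \bK \bY = \bI - \E_\tau \prod_{j=1}^B (\bI - \bA_{\tau(j)}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:tools}. Thus $\bZ = \frac1n \bX^\tran \bK \bX$ is a covariance matrix in which the samples are weighted by a correlation matrix. Unless $\bK = \bI$, this weight matrix has eigenvalues on both sides of $1$, which suggests that shrinkage cannot be the only effect.

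\begin{example}[Equicorrelated features; cf.~\cite{LW19, GOVW20}] \label{eg:equi}
Let $n = p = B$ and $0 \le x \le B\omega$. Put $c := (x - \omega)/(B-1)$ and $\bY := \bG^{1/2}$, where $\bG = (\omega - c)\bI + c\one\one^\tran$. Then $\norm{\bA_b} = \omega$ and $B\alpha\bW\one = x\one$. Expanding~\eqref{eq:K} gives
\[
\bK\one = \frac1B \sum_{j=1}^B \binom Bj (-c)^{j-1}\,\one = \kappa_B(x - \omega)\,\one .
\]
So reshuffling multiplies this eigenvalue of $\bW$ by $\kappa_B(x - \omega)$, which exceeds $1$ when $x < \omega$.
\end{example}

\subsection{Inflation of the small eigenvalues} \label{sec:small}

Our main result says that Example~\ref{eg:equi} is extremal among all data sets, of any dimension and any batch size.

\begin{theorem} \label{thm:small}
If $\lambda_i(\bW) \le L/B$, that is, if $x_i \le \omega$, then
\begin{equation} \label{eq:small}
\lambda_i(\bZ) \le \kappa_B(x_i - \omega)\, \lambda_i(\bW).
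\end{equation}
For every $B \ge 2$, $\omega \in (0,2]$ and $x \in [0, \omega]$, Example~\ref{eg:equi} has $x_p = x$ and attains equality at $i = p$. Furthermore, for all data,
\begin{equation} \label{eq:loewner}
\bZ \preceq \kappa_B(-\omega)\, \bW \qquad \text{and} \qquad \frac1n \tX^\tran \tX \preceq \kappa_B(-\omega)\, \bZ,
\end{equation}
and the constant $\kappa_B(-\omega) < (e^\omega - 1)/\omega$ is optimal in both inequalities.
\end{theorem}

The proof is in Appendix~\ref{app:small}. We show that $\bK \preceq f(\bH)$, where $1/f$ is a tangent line of $1/\kappa_B$. The matrix $f(\bH)$ is a multiple of a resolvent, so the effect of removing one mini-batch is given by a Schur complement. A direct induction on $B$ loses something at each removal. To avoid this, we give the removed mini-batch its own step size, chosen so that nothing is lost on Example~\ref{eg:equi}. The price is a term involving the derivative in the step size, and a minimum principle disposes of it.

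\begin{remark}[Inflation is common] \label{rmk:typical}
Let $\ell$ be the smallest non-zero eigenvalue among all the $\bW_b$, so that $\bW_b^2 \succeq \ell\bW_b$. For fixed data, Lemma~\ref{lem:K} gives
\[
\bZ = \bW - \frac{B\alpha}{2}\bW^2 + \frac{\alpha}{2B}\sum_b \bW_b^2 + O(\alpha^2) \succeq g(\bW) + O(\alpha^2),
\qquad g(\lambda) := \lambda + \frac{\alpha\lambda}{2}(\ell - B\lambda).
\]
Hence every eigenvalue of $\bW$ in $(0, \ell/B)$ grows when $\alpha$ is small. For single-sample batches with features of equal norm we can take $L = \ell$, so the threshold $L/B$ is then exact for every data set as $\alpha \to 0$.

For $B = 2$ there is no $O(\alpha^2)$ term. Consider the standard Gaussian data of~\cite[Figure~1(b)]{LSR24}, where $p/n = 3/2$ and each of the two steps has size $0.1$. By the Marchenko--Pastur and Bai--Yin laws~\cite{BS10}, as $n \to \infty$ the non-zero spectrum of $\bW$ fills $[(\sqrt{1.5}-1)^2, (\sqrt{1.5}+1)^2] \approx [0.05, 4.95]$, and $\ell/2 \to (\sqrt3 - 1)^2/2 \approx 0.27$. Since $g$ increases on $[0,5]$, we get $\lambda_i(\bZ) \ge g(\lambda_i(\bW))$. So a positive fraction of the eigenvalues grow in that model.
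\end{remark}

The second inequality in~\eqref{eq:loewner} controls the generalization error. Suppose that the noise is centered with covariance $\sigma^2\bI$ and that a test feature has second moment $\Sigma$. Put $\bJ_k := \bI - (\bI - B\alpha\bZ)^k$. By~\cite[Theorem~3.9]{LSR24}, the variance term in the risk of the mean iterate after $k$ epochs is
\[
V_k = \frac{\sigma^2}{n} \Tr\Big( \bJ_k \Sigma \bJ_k \bZ^\dagger \big( \tfrac1n \tX^\tran \tX \big) \bZ^\dagger \Big),
\]
provided that the range of $\tX^\tran$ lies in that of $\bZ$. Both that inclusion and the following bound are immediate from~\eqref{eq:loewner}.

\begin{corollary} \label{cor:var}
For all $B \ge 2$ and $k \ge 0$, we have $V_k \le \kappa_B(-\omega)\, \frac{\sigma^2}{n} \Tr( \bJ_k \Sigma \bJ_k \bZ^\dagger )$.
\end{corollary}

For $B = 2$ and $L = 2\norm{\bW}$, the constant is $1 + \alpha\norm{\bW}$. This recovers the upper bound on the variance in~\cite[Proposition~3.11]{LSR24}.

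\subsection{Shrinkage of the large eigenvalues} \label{sec:large}

Above the threshold, shrinkage holds for all data. The function $h \mapsto h^2/(e^h - 1 - h)$ decreases from $2$ to $0$ on $[0, \infty)$. Let $h_\omega$ be the point where it equals $\omega$.

\begin{theorem} \label{thm:large}
If $\lambda_i(\bW) > L/B$, then $\lambda_i(\bZ) < \lambda_i(\bW)$. More precisely,
\begin{equation} \label{eq:large}
B\alpha\,\lambda_i(\bZ) \le (\omega + h)\,\kappa_\infty(h), \qquad \text{where } h := \min\{x_i - \omega,\ h_\omega\}.
\end{equation}
For no pair $(\omega, x_i)$ can the right side be replaced by a smaller number that is valid for all $B$, all data and all $i$.
\end{theorem}

The proof is in Appendix~\ref{app:large}. For $\omega = 1$, the right side of~\eqref{eq:large} is at most $1.2984\ldots$, which may be compared with the bound $4/3$ of~\cite{SLY20}. Unlike Theorem~\ref{thm:small}, this result is shown to be sharp only as $B \to \infty$.

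The growth of the small eigenvalues never outweighs the decrease of the large ones.

\begin{proposition} \label{prop:major}
For every $j \le p$, we have $\sum_{i \le j} \lambda_i(\bZ) \le \sum_{i \le j} \lambda_i(\bW)$. Hence $\bZ$ is no larger than $\bW$ in every unitarily invariant norm.
\end{proposition}

The proof, in Appendix~\ref{app:major}, reduces this to a subadditivity inequality of Ando and Zhan~\cite{AZ99}.

\subsection{Comparison with sampling with replacement} \label{sec:speed}

Suppose now that $\boldeta = \zero$. The error never changes in the nullspace of $\bX$, so we restrict all matrices to the row space. Let $\bP_k$ be the random matrix that maps the initial error to the error after $Bk$ steps. The convergence factors per epoch, in mean and in mean square, are
\[
\rho_1 := \lim_{k \to \infty} \norm{\E\bP_k}^{1/k}, \qquad \rho_2 := \lim_{k \to \infty} \big( \E\norm{\bP_k}^2 \big)^{1/k}.
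\]
We call $1 - \rho_j$ the \emph{spectral gap}. The superscript $\RR$ denotes random reshuffling, and $\WR$ denotes uniform sampling with replacement from the same mini-batches, with the same step size.

\begin{theorem}[Speed limit] \label{thm:speed}
If $\alpha L \le 1$, then for $j = 1, 2$,
\[
1 - \rho_j^{\RR} \le c_B \big( 1 - \rho_j^{\WR} \big), \qquad
c_B := \kappa_B(-1) = \Big( \frac{B}{B-1} \Big)^{B-1} - \frac{B-1}{B} < e - 1 .
\]
The constant $c_B$ is optimal for every $B \ge 2$ and for both values of $j$, and $c_B \uparrow e - 1$.
\end{theorem}

The proof is in Appendix~\ref{app:speed}. The case $j = 2$ concerns the random iterates themselves. It follows from a theorem about means because Theorem~\ref{thm:small} holds in every dimension, and so applies to tensor squares.

\begin{remark}[Coordinate descent and over-relaxation] \label{rmk:sor}
Consider a quadratic whose Hessian $\bM \succ \zero$ is $B \times B$, with unit diagonal and smallest eigenvalue $\lambda$; necessarily $\lambda \le 1$. After a change of variables, coordinate descent with relaxation parameter $\omega$ corresponds to $\bA_b = \omega \bM^{1/2}\mathbf{e}_b\mathbf{e}_b^\tran\bM^{1/2}$. Theorem~\ref{thm:small} gives
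\[
1 - \rho_1^{\RR} \le \omega\lambda\,\kappa_B(\omega\lambda - \omega) < (e^\omega - 1)\lambda .
\]
For $\omega = 1$, this says that the spectral radius computed in~\cite[(27)]{GOVW20} is the smallest possible for the given $B$ and $\lambda$. For a fixed order and a consistently ordered matrix, tuning $\omega$ produces a gap of order $\sqrt\lambda$~\cite{You54}. Under reshuffling the gap stays below $(e^2 - 1)\lambda$ for every matrix and every $\omega \in (0,2]$. Since $\rho_2 \ge \rho_1^2$, such acceleration is impossible in mean square as well.
\end{remark}

\section{Conclusion}

Random reshuffling always shrinks the eigenvalues above $L/B$ and the sums of top eigenvalues. It can inflate the remaining eigenvalues, and equicorrelated features inflate them the most. This limits the advantage of reshuffling in spectral gap to an explicit constant.

We have not determined the exact bound above the threshold for each fixed $B$. Example~\ref{eg:equi} is the natural candidate, and for fixed $\omega$ it is within $O(1/B)$ of~\eqref{eq:large}. It would also be interesting to have a speed limit for non-quadratic losses with a common minimizer.

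\appendix
\section*{Appendices}

\begin{itemize}
\item Appendix~\ref{app:tools} proves Lemma~\ref{lem:K} and the inequality that drives both inductions.
\item Appendix~\ref{app:small} proves Theorem~\ref{thm:small}.
\item Appendix~\ref{app:shrink} proves Theorem~\ref{thm:large} and Proposition~\ref{prop:major}.
\item Appendix~\ref{app:speed} proves Theorem~\ref{thm:speed}.
\end{itemize}

\section{The weight matrix} \label{app:tools}

Call a symmetric matrix $\bH$ with $B$ blocks \emph{hollow} if $\bE_b\bH\bE_b = \zero$ for all $b$. For any hollow $\bH$, define $\bK = \bK(\bH)$ by~\eqref{eq:K}. The matrix $\bN_\tau$ is nilpotent, and $j$ given blocks appear in a prescribed relative order with probability $1/j!$. Therefore
\begin{equation} \label{eq:Q}
\bQ(s) := s\,\bK(s\bH) = \sum_{j=1}^B \frac{(-1)^{j-1}s^j}{j!} \sum_{b_1, \dots, b_j \text{ distinct}} \bE_{b_1}\bH\bE_{b_2}\bH \cdots \bH\bE_{b_j}.
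\end{equation}
Reversing the words shows that $\bK$ is symmetric. Only the term $j = 1$ contributes to its diagonal blocks, so these are identity matrices.

\begin{lemma} \label{lem:basic}
Let $\bH$ be hollow. If $\bH \succeq -2\bI$, then $\bK \succeq \zero$. If $\bH \succ -2\bI$, then $\bK \preceq (\bI + \bH/2)^{-1}$.
\end{lemma}

\begin{proof}
This is the classical energy identity for Gauss--Seidel iterations. Let $\bM := \bI + \bH/2$ and $\bu := (\bI + \bN_\tau)^{-1}\br$. Since $\bN_\tau + \bN_\tau^\tran = \bH$, we have $\ip{\br}{\bu} = \ip{\bu}{\bM\bu} \ge 0$. If $\bM \succ \zero$, then also $\ip{\br}{\bu} = 2\ip{\br}{\bu} - \ip{\bu}{\bM\bu} \le \ip{\br}{\bM^{-1}\br}$. Now average over $\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:K}}

The properties of $\bK$ have just been shown. Expanding the product that defines $\Pi_b$ gives
\[
\Pi_b = \sum_{j=0}^{B-1} \frac{(-1)^j}{(j+1)!} \sum_{b_1, \dots, b_j \text{ distinct},\ \ne b} \bA_{b_1} \cdots \bA_{b_j}.
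\]
We have $\bA_b = \bY^\tran\bE_b\bY$, and $\bE_b\bY\bY^\tran\bE_{b'} = \bE_b\bH\bE_{b'}$ for $b \ne b'$. Comparison with~\eqref{eq:Q} gives $\bE_b\bY\Pi_b = \bE_b\bK\bY$. Hence $\tX = \bK\bX$ and $B\alpha\bZ = \bY^\tran\bK\bY$. The same expansion for a fixed order gives
\begin{equation} \label{eq:fixed}
\prod_{j=1}^B (\bI - \bA_{\tau(j)}) = \bI - \bY^\tran(\bI + \bN_\tau)^{-1}\bY,
\end{equation}
and averaging over $\tau$ finishes the proof. \qed

\subsection{Removing one mini-batch}

Let $\bQ_b(s)$ be the part of the sum~\eqref{eq:Q} that avoids the index $b$. It is the matrix $\bQ(s)$ for the principal submatrix of $\bH$ without block $b$, padded with zeros. A word of length $j$ avoids $B - j$ indices, so $\sum_b \bQ_b = B\bQ - s\bQ'$. Splitting off the first letter of each word gives $\bQ' = \bI - \sum_b \bE_b\bH\bQ_b$. Hence, for every $a \in \reals$,
\begin{equation} \label{eq:polar}
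B\bQ(s) + (a - s)\bQ'(s) = a\bI + \sum_b (\bI - a\bE_b\bH)\,\bQ_b(s).
\end{equation}
The left side is Laguerre's polar derivative of $\bQ$. Up to the factor $B$, the right side describes an epoch whose last step has size $a$ and whose other steps have size $s$.

\begin{lemma} \label{lem:step}
Let $\bH \succeq -w\bI$ be hollow, and let $m > w$ and $C > 0$. Let $\bR_b$ be the inverse of the principal submatrix of $m\bI + \bH$ without block $b$, padded with zeros. Suppose that $\zero \preceq \bQ_b(s) \preceq C\bR_b$ for all $b$. Then for all $a, \xi > 0$, we have $B\bQ(s) + (a - s)\bQ'(s) \preceq \Psi(\bH)$, where
\[
\Psi(z) := a + \frac{C}{4\xi} \left[ \frac{B(1+\xi)^2}{m+z} - 2a(1+\xi) + a^2 m - (m - w)\Big( \frac{1+\xi}{m+z} - a \Big)^2 \right].
\]
\end{lemma}

\begin{proof}
Fix $\br$, and put $\bR := (m\bI + \bH)^{-1}$ and $\bu_b := (1+\xi)\br - a\bR^{-1}\bE_b\br$. Since $\bQ_b \succeq \zero$, we have $4\xi\ip{\bv}{\bQ_b\br} \le \ip{\bv + \xi\br}{\bQ_b(\bv + \xi\br)}$ for every $\bv$. Take $\bv = \br - a\bH\bE_b\br$ and use $\bQ_b\bE_b = \zero$ to get
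\[
\ip{\br}{(\bI - a\bE_b\bH)\bQ_b\br} \le \frac{1}{4\xi}\ip{\bu_b}{\bQ_b\bu_b} \le \frac{C}{4\xi}\ip{\bu_b}{\bR_b\bu_b}.
\]
The block inversion formula and the bound $\bR \preceq (m-w)^{-1}\bI$ give
\[
\bR_b = \bR - \bR\bE_b(\bE_b\bR\bE_b)^\dagger\bE_b\bR \preceq \bR - (m - w)\,\bR\bE_b\bR .
\]
Because $\bH$ is hollow,
\[
\ip{\bu_b}{\bR\bu_b} = (1+\xi)^2\ip{\br}{\bR\br} + \big( a^2m - 2a(1+\xi) \big)\norm{\bE_b\br}^2 .
\]
Also $\bE_b\bR\bu_b = \bE_b\big((1+\xi)\bR - a\bI\big)\br$. Summing over $b$ and applying~\eqref{eq:polar} proves the claim.
\end{proof}

\section{Proofs for the small eigenvalues} \label{app:small}

\subsection{Scalar inequalities}

For $B \ge 2$ and $t \ge 0$, write $y := 1 + t$ and define
\[
q_B(t) := \int_0^1 (1 + ut)^{B-1}\,\mathrm{d}u, \qquad d_B(t) := \int_0^1 u(1 + ut)^{B-2}\,\mathrm{d}u, \qquad \nu_B := \frac{q_B}{d_B}.
\]
Then $q_B = \frac1B\sum_{j<B} y^j = \kappa_B(-(B-1)t)$ and $q_B' = (B-1)d_B$. Integration by parts gives $q_B + (B-1)t\,d_B = y^{B-1}$, so
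\[
\mu_B := \nu_B + (B-1)t = y^{B-1}/d_B .
\]

\begin{lemma} \label{lem:scalar}
For $B \ge 2$ and $t > 0$:
\begin{enumerate}[(i)]
\item $y + 1/q_B \le \nu_B \le 2 + t$;
\item $0 \le \mu_{B+1} - \mu_B \le t$;
\item $\mu_B \ge 2 + (B+2)t/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nu_B = t + 1/\bar u_B$, where $\bar u_B$ is the mean of the density proportional to $(1+ut)^{B-2}$ on $[0,1]$. Multiplying a density by an increasing function does not decrease its mean, so $\nu_{B+1} \le \nu_B \le \nu_2 = 2 + t$. This proves the upper bounds in (i) and (ii).

From $(B-1)t\,d_B = y^{B-1} - q_B$ and $Bt\,q_B = y^B - 1$ we obtain
\[
(B-1)t\,\big[ q_B^2 - d_B(1 + yq_B) \big] = q_B^2 - y^{B-1}.
\]
The right side is non-negative by the arithmetic--geometric mean inequality for $1, y, \dots, y^{B-1}$. Dividing the bracket by $q_Bd_B$ gives the lower bound in (i).

Finally, $y/\mu_B = \int_0^1 u\,(1 - (1-u)t/y)^{B-2}\,\mathrm{d}u$ is non-increasing in $B$, which completes (ii). With $v := (B-2)t/y$, it also gives
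\[
\frac{y}{\mu_B} \le \int_0^1 u\,e^{-(1-u)v}\,\mathrm{d}u = \frac{e^{-v} - 1 + v}{v^2} \le \frac{2}{4+v},
\]
where the quotient equals $1/2$ at $v = 0$. The last inequality is equivalent to $(4+v)e^{-v} \le 4 - 3v + v^2$. It holds because the two sides agree to first order at $0$ and their second derivatives satisfy $(2+v)e^{-v} \le 2$. Thus $\mu_B \ge 2y + (B-2)t/2$, which is (iii).
\end{proof}

\subsection{The resolvent bound}

\begin{proposition} \label{prop:finite}
Let $\bH \succeq -2\bI$ be hollow with $B \ge 2$ blocks, and let $0 < t \le 2/(B-1)$. Then
\[
\bK \preceq f_B(t, \bH), \qquad \text{where } f_B(t, z) := \frac{q_B(t)\,\nu_B(t)}{\mu_B(t) + z}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:scalar}(iii), $\mu_B > 2$, so $f_B(t,\bH)$ is well defined. We use induction on $B$. For $B = 2$, we have $\bK = \bI - \bH/2$, and the claim reduces to $(2 - z)(2 + 2t + z) \le (2+t)^2$, that is, $(z+t)^2 \ge 0$. Now let $B \ge 3$, so that $t \le 1$.

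\emph{Step 1: a minimum principle.} Let $F(s,z) := s f_B(st, sz)$. If the claim fails, there is a vector $\br$ such that
\[
\varphi(s) := \ip{\br}{(F(s,\bH) - \bQ(s))\br}
\]
is negative at $s = 1$. The function $\varphi$ is smooth on $[0,1]$ with $\varphi(0) = 0$. So it has a negative minimum at some $s_0 \in (0,1]$, where $\varphi'(s_0) \le 0$. Replacing $(\bH, t)$ by $(s_0\bH, s_0t)$ preserves the hypotheses and replaces $\varphi(s)$ by $\varphi(s_0s)/s_0$. We may therefore assume that
\begin{equation} \label{eq:contra}
\varphi(1) < 0 \qquad \text{and} \qquad \varphi'(1) \le 0 .
\end{equation}
We will find $a \ge 1$ with $B\varphi(1) + (a-1)\varphi'(1) \ge 0$, contradicting~\eqref{eq:contra}.

\emph{Step 2: removing a mini-batch.} Write $q_- := q_{B-1}$, $d_- := d_{B-1}$, $\nu := \nu_{B-1}$ and $m := \mu_{B-1} = \nu + (B-2)t$. By the induction hypothesis and Lemma~\ref{lem:basic}, Lemma~\ref{lem:step} applies with $s = 1$, $w = 2$ and $C = q_-\nu$. Choose
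\[
a := \frac{2}{\nu - 2t}, \qquad \xi := 1 + at = \frac{a\nu}{2}.
\]
Lemma~\ref{lem:scalar}(i) gives $0 \le 1 - t < \nu - 2t \le 2$, so $a \ge 1$. Put $\zeta := z + (B-1)t$. Then $m + z = \nu - t + \zeta$, $\ 1 + \xi = a(\nu - t)$ and $Ca^2/(4\xi) = aq_-/2$. Hence
\[
\Psi(z) = a + \frac{aq_-}{2}\left[ \frac{B(\nu-t)^2}{m+z} - 2(\nu - t) + m - \frac{(m-2)\zeta^2}{(m+z)^2} \right].
\]
By Lemma~\ref{lem:scalar}(i) again,
\begin{equation} \label{eq:infty}
\lim_{z \to \infty}\Psi(z) = a\big[ 1 - q_-(\nu - y) \big] \le 0 .
\end{equation}
Set $\Lambda := aBq_-/2$ and $k_2 := (m-2)/B$. Using $(\nu-t)^2/(m+z) = \nu - t - \zeta + \zeta^2/(m+z)$, we can rewrite $\Psi$ as
\begin{equation} \label{eq:Psi}
\Psi(z) = a + (B-1)\xi q_- - \Lambda\zeta + \Lambda\zeta^2\left[ \frac{1}{m+z} - \frac{k_2}{(m+z)^2} \right].
\end{equation}

\emph{Step 3: the polar derivative of the bound.} Let $\Gamma(z) := BF(1,z) + (a-1)\partial_sF(1,z)$. With $q(s) := \int_0^s (1+ut)^{B-1}\mathrm{d}u$ and $d(s) := \int_0^s u(1+ut)^{B-2}\mathrm{d}u$, we have
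\begin{equation} \label{eq:F}
F(s,z) = \frac{q(s)^2}{q(s) + d(s)\zeta} = q(s) - d(s)\zeta + \frac{d(s)\zeta^2}{q(s)/d(s) + \zeta}.
\end{equation}
The first form shows that $\Gamma(z) \to 0$ as $z \to \infty$. The identities $Bq_B = y^{B-1} + (B-1)q_-$ and $y^{B-1} = 1 + (B-1)tq_-$ give, for all real $a$ and all $t \ge 0$,
\[
Bq_B + (a-1)y^{B-1} = a + (B-1)(1 + at)q_- .
\]
Differentiate this in $t$ with $a$ held fixed, divide by $B - 1$, and then insert our value of $a$. Since $\xi d_- = aq_-/2$, the result is
\[
Bd_B + (a-1)y^{B-2} = aq_- + (B-2)\xi d_- = \Lambda .
\]
The last two identities and the second form in~\eqref{eq:F} show that, for some constant $k_1$,
\begin{equation} \label{eq:Gamma}
\Gamma(z) = a + (B-1)\xi q_- - \Lambda\zeta + \Lambda\zeta^2\left[ \frac{1}{\mu_B+z} + \frac{k_1}{(\mu_B+z)^2} \right].
\end{equation}

\emph{Step 4: comparison.} Put $\delta := \mu_B - m$ and $\theta := (m+z)/(\mu_B+z)$. Subtracting~\eqref{eq:Psi} from~\eqref{eq:Gamma} gives
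\[
\Gamma(z) - \Psi(z) = \frac{\Lambda\zeta^2}{(m+z)^2}\,\big( k_1\theta^2 - \delta\theta + k_2 \big).
\]
Letting $z \to \infty$ and using~\eqref{eq:infty}, we find that $k_1 \ge \delta - k_2$. Lemma~\ref{lem:scalar}(ii) and (iii), applied with $B - 1$ in place of $B$, give $0 \le \delta \le t \le 2k_2$. For $z \ge -2$ we therefore have $0 < \theta \le 1$ and
\[
k_1\theta^2 - \delta\theta + k_2 \ge (1 - \theta)\big( k_2(1+\theta) - \delta\theta \big) \ge k_2(1-\theta)^2 \ge 0 .
\]
Hence $B\bQ(1) + (a-1)\bQ'(1) \preceq \Psi(\bH) \preceq \Gamma(\bH)$. This gives $B\varphi(1) + (a-1)\varphi'(1) \ge 0$, the required contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

Let $\bH$ be as in~\eqref{eq:GDH}, and put $\bS := \bY^\tran\bY = B\alpha\bW$. Suppose that $\bK \preceq C(\mu\bI + \bH)^{-1}$ for some $C > 0$ and $\mu > \omega$. Since $\bH \succeq \bG - \omega\bI$,
\[
B\alpha\bZ \preceq C\,\bY^\tran\big( (\mu - \omega)\bI + \bY\bY^\tran \big)^{-1}\bY = C\,\bS\big( (\mu - \omega)\bI + \bS \big)^{-1}.
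\]
The right side is an increasing function of $\bS$, so Weyl's monotonicity principle gives
\begin{equation} \label{eq:transfer}
B\alpha\,\lambda_i(\bZ) \le \frac{C x_i}{\mu + x_i - \omega}.
\end{equation}
With Proposition~\ref{prop:finite}, this reads $\lambda_i(\bZ) \le f_B(t, x_i - \omega)\lambda_i(\bW)$. If $x_i < \omega$, take $t = (\omega - x_i)/(B-1)$, for which $f_B(t, x_i - \omega) = q_B(t) = \kappa_B(x_i - \omega)$. If $x_i = \omega$, let $t \downarrow 0$. This proves~\eqref{eq:small}.

Taking $t = \omega/(B-1)$ and using $\bH \succeq -\omega\bI$ gives $\zero \preceq \bK \preceq \kappa_B(-\omega)\bI$, and hence $\bK^2 \preceq \kappa_B(-\omega)\bK$. Conjugating by $\bX$ proves~\eqref{eq:loewner}. To see that the constant is optimal, test both inequalities on the vector $\one$ in Example~\ref{eg:equi} and let $x \downarrow 0$.

It remains to check equality in~\eqref{eq:small}. Consider Example~\ref{eg:equi} with $x \le \omega$, and put $t := -c$ and $\kappa := q_B(t)$. The matrix $\bS = \bG$ equals $(\omega + t)\bI$ on $\one^\perp$, so $x_p = x$. The matrix $\bK$ is invariant under permutations and has trace $B$, so $B\alpha\bZ = \bG\bK$ has the eigenvalue $x\kappa$ on $\one$ and the eigenvalue $(\omega+t)(B-\kappa)/(B-1)$ on $\one^\perp$. The second minus the first is
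\[
\frac{B}{B-1}\Big[ t\big(1 + (B-2)\kappa\big) - \omega(\kappa - 1) \Big].
\]
Write $\kappa = \sum_j e_jt^j$ with $e_j = \frac1B\binom{B}{j+1}$. Then $2e_1 = 1 + (B-2)e_0$, and $2e_{j+1} \le (B-2)e_j$ for $j \ge 1$. Since $\omega \le 2$, the bracket is non-negative. Thus $B\alpha\lambda_p(\bZ) = x\kappa$. \qed

\section{Proofs of shrinkage} \label{app:shrink}

\subsection{Proof of Theorem~\ref{thm:large}} \label{app:large}

For $u \ge 0$, define
\[
q(u) := \kappa_\infty(u), \qquad d(u) := -q'(u), \qquad g := \frac dq, \qquad C := \frac{q^2}{d}, \qquad \mu(u) := \frac{e^{-u}}{d(u)} = \frac{u^2}{e^u - 1 - u}.
\]
Here $g$ is the mean of a non-increasing density on $[0,1]$, so $0 < g \le 1/2$. The function $\mu$ is strictly decreasing with $\mu(0) = 2$. From $q = ud + e^{-u}$, $\ uq = 1 - e^{-u}$ and the formula for $\mu$, we get
\begin{equation} \label{eq:ids}
g\,(u + \mu) = 1, \qquad g\mu = \frac1q - u, \qquad \frac{u\mu'}{\mu} = 2 - u - \mu = 2 - \frac1g .
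\end{equation}

\begin{proposition} \label{prop:infinite}
If $h \ge 0$ and $\bH \succ -\mu(h)\bI$ is hollow, then $\bK \preceq C(h)\,(\mu(h)\bI + \bH)^{-1}$.
\end{proposition}

\begin{proof}
The case $h = 0$ is Lemma~\ref{lem:basic}. For $h > 0$ we use induction on $B$. If $B = 1$, then $\bH = \zero$ and $\bK = \bI$, and the claim $q(h)^2 \ge e^{-h}$ is Jensen's inequality.

Let $B \ge 2$, and choose $w < \mu(h)$ with $\bH \succeq -w\bI$. For $u \in [0,h]$, put
\[
s(u) := \sqrt{\mu(u)/\mu(h)} \ge 1, \qquad m(u) := \frac{\mu(u)}{s(u)} = \mu(h)s(u) > w, \qquad F(u,z) := \frac{C(u)}{m(u) + z}.
\]
Then $s\bH \succ -\mu(u)\bI \succeq -2\bI$. The induction hypothesis, applied to the principal submatrices of $s\bH$ with $u$ in place of $h$, and Lemma~\ref{lem:basic} give $\zero \preceq \bQ_b(s) \preceq C\bR_b$. So Lemma~\ref{lem:step} applies for each $u$.

Fix $\br$ and let $\varphi(u) := \ip{\br}{(F(u,\bH) - \bQ(s(u)))\br}$. We must show that $\varphi(h) \ge 0$, and Lemma~\ref{lem:basic} gives $\varphi(0) \ge 0$. If $\varphi(h) < 0$, then $\varphi$ has a negative minimum at some $u \in (0,h]$, where $\varphi'(u) \le 0$. It therefore suffices to prove that
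\begin{equation} \label{eq:goal}
B\varphi + \mathcal{D}\varphi \ge 0 \text{ on } (0,h], \qquad \text{where } \mathcal{D} := 2gu\,\frac{\mathrm{d}}{\mathrm{d}u}.
\end{equation}

Put $a := 2gs$, so that $am = 2g\mu$. By~\eqref{eq:ids}, $\mathcal{D}\log\mu = 2(2g-1)$. Hence $\mathcal{D}s = a - s$ and $\mathcal{D}m = (2g-1)m \le 0$. Since $C = q^2e^u\mu$, the identities~\eqref{eq:ids} also give
\begin{align*}
\mathcal{D}\log C &= 2gu(1 - 2g) + 2(2g - 1) = 2g\mu(2g-1) = a\,\mathcal{D}m, \\
1 - \frac a4(m - \mathcal{D}m) &= 1 - g\mu(1 - g) = gu + g\Big(\frac1q - u\Big) = \frac1C .
\end{align*}
Let $\Psi$ be the function in Lemma~\ref{lem:step} with this $a$ and with $\xi = 1$. The last two identities yield
\[
BF + \mathcal{D}F - \Psi = C\,(m - w - \mathcal{D}m)\Big( \frac{1}{m+z} - \frac a2 \Big)^2 \ge 0 .
\]
As $\mathcal{D}[\bQ(s(u))] = (a - s)\bQ'(s)$, Lemma~\ref{lem:step} now gives~\eqref{eq:goal}.
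\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $\omega = 2$, then $h_\omega = 0$, and~\eqref{eq:large} holds because $\bI - B\alpha\bZ$ is an average of contractions. Let $\omega < 2$. For $0 \le h < h_\omega$ we have $\mu(h) > \omega$, so~\eqref{eq:transfer} holds with $\mu = \mu(h)$ and $C = C(h) = (\mu(h) + h)\kappa_\infty(h)$. If $x_i - \omega < h_\omega$, take $h = x_i - \omega$. Otherwise let $h \uparrow h_\omega$. Both cases give~\eqref{eq:large}. Its right side is less than $x_i$, since $\omega < x_i$ and $\kappa_\infty(h) < 1$ for $h > 0$.

For sharpness, fix $x > \omega$, put $h := \min\{x - \omega, h_\omega\}$, and let $B \ge x/\omega$. Take Example~\ref{eg:equi} with $\omega + h$ in place of $x$, and add one coordinate on which every $\bA_b$ acts as $x/B$. Then $x_1 = x$ and $B\alpha\lambda_1(\bZ) \ge (\omega + h)\kappa_B(h)$, which tends to $(\omega + h)\kappa_\infty(h)$ as $B \to \infty$.
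\end{proof}

\subsection{Proof of Proposition~\ref{prop:major}} \label{app:major}

By continuity in $\alpha$, we may assume that $\omega < 2$. Put $\bV_b := \bA_b(2\bI - \bA_b)^{-1} \succeq \zero$ and $\bV := \sum_b \bV_b = \bY^\tran(2\bI - \bD)^{-1}\bY$. Lemma~\ref{lem:basic} gives
\begin{equation} \label{eq:V}
B\alpha\bZ \preceq 2\,\bY^\tran(2\bI - \bD + \bY\bY^\tran)^{-1}\bY = 2\,\bV(\bI + \bV)^{-1}.
\end{equation}
What remains is the inequality of~\cite{AZ99} for the function $v \mapsto v/(1+v)$ and $B$ summands, and we include the short argument. Since $\bV_b \preceq \bV$,
\[
\tfrac12\bA_b = \bV_b^{1/2}(\bI + \bV_b)^{-1}\bV_b^{1/2} \succeq \bV_b^{1/2}(\bI + \bV)^{-1}\bV_b^{1/2}.
\]
In an orthonormal eigenbasis of $\bV$, with eigenvalues $v_1 \ge \dots \ge v_p$, it follows that
\[
\frac12\sum_{i \le j} (\bA_b)_{ii} \ge \sum_{i \le j}\sum_{l=1}^p \frac{(\bV_b^{1/2})_{il}^2}{1 + v_l} \ge \sum_{i \le j}\sum_{l=1}^p \frac{(\bV_b^{1/2})_{il}^2}{1 + v_i} = \sum_{i \le j}\frac{(\bV_b)_{ii}}{1 + v_i}.
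\]
In the middle inequality, the terms with $l \le j$ have equal sums by symmetry, and $v_l \le v_i$ in the others. Summing over $b$ and using Ky Fan's maximum principle gives $\sum_{i \le j} x_i \ge \sum_{i \le j} 2v_i/(1 + v_i)$. Together with~\eqref{eq:V}, this proves the first claim. The second follows from Ky Fan's dominance theorem, because $\bZ \succeq \zero$. \qed

\section{Proof of Theorem~\ref{thm:speed}} \label{app:speed}

\paragraph{The upper bound.}
For $j \in \{1,2\}$, let $\bA_b^{(j)} := \bI - (\bI - \bA_b)^{\otimes j}$, so that $\zero \preceq \bA_b^{(j)} \preceq \bI$. Let $\bM_j := \E\bP_1^{\otimes j}$. For the two sampling schemes,
\[
\bM_j^{\RR} = \E_\tau\prod_{i=1}^B \big(\bI - \bA_{\tau(i)}^{(j)}\big), \qquad \bM_j^{\WR} = \Big( \bI - \frac1B\sum_b \bA_b^{(j)} \Big)^B .
\]
Both matrices are symmetric, and $\E\bP_k^{\otimes j} = \bM_j^k$ because the epochs are independent. Hence $\rho_1 = \norm{\bM_1}$. Also $\rho_2 = \norm{\bM_2}$, since
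\[
\norm{\bM_2}^k \le \E\norm{\bP_k}^2 \le \E\norm{\bP_k}_F^2 = \ip{\operatorname{vec}\bI}{\bM_2^k\operatorname{vec}\bI} \le p\,\norm{\bM_2}^k .
\]

Let $x \in [0,B]$ be the smallest eigenvalue of $\sum_b \bA_b^{(j)}$, so that $\rho_j^{\WR} = (1 - x/B)^B$. Suppose first that $x \le 1$. Theorem~\ref{thm:small}, applied to the matrices $\bA_b^{(j)}$ with $\omega = 1$, gives $1 - \rho_j^{\RR} \le x\,\kappa_B(x-1)$. For $s \in [0,1]$,
\[
1 + \frac{s(1-x)}{B-1} = \Big(1 + \frac{s}{B-1}\Big)\Big(1 - \frac{sx}{B-1+s}\Big) \le \Big(1 + \frac{s}{B-1}\Big)\Big(1 - \frac{sx}{B}\Big).
\]
On the right, the first factor increases in $s$ and the second decreases. Chebyshev's integral inequality and~\eqref{eq:kappa} therefore give
\begin{equation} \label{eq:cheb}
x\,\kappa_B(x-1) \le c_B\, x\int_0^1 \Big(1 - \frac{sx}{B}\Big)^{B-1}\mathrm{d}s = c_B\Big[ 1 - \Big(1 - \frac xB\Big)^B \Big],
\end{equation}
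which is the claim. If $x > 1$, then~\eqref{eq:cheb} at the point $1$ gives $1 - \rho_j^{\RR} \le 1 \le c_B[1 - (1 - 1/B)^B] \le c_B(1 - \rho_j^{\WR})$.

\paragraph{Optimality.}
Fix $B$, and consider Example~\ref{eg:equi} with $\omega = 1$ and $x \downarrow 0$. Put $\bv := \one/\sqrt B$ and $\kappa := \kappa_B(x-1)$. By Jensen's inequality, $\rho_j^{\WR} \ge (1 - x/B)^{jB} \ge 1 - jx$.

Since $\bY\bv = \sqrt x\,\bv$, equation~\eqref{eq:fixed} shows that a reshuffled epoch maps $\bv$ to $\bv - \bw_\tau$, where $\bw_\tau := \sqrt x\,\bY(\bI + \bN_\tau)^{-1}\bv$. We have $\norm{\bw_\tau} = O(\sqrt x)$, $\ \ip{\bv}{\bw_\tau} = O(x)$ and $\E\bw_\tau = x\kappa\bv$. Hence
\[
\bM_1^{\RR}\bv = (1 - x\kappa)\bv, \qquad \bM_2^{\RR}\bv^{\otimes2} = (1 - 2x\kappa)\bv^{\otimes2} + \E\bw_\tau^{\otimes2}.
\]
Write $\bM_j^{\RR}$ in block form with respect to $\bv^{\otimes j}$ and its orthogonal complement. The corner entry is $1 - jx\kappa + O(x^2)$, and the off-diagonal block is $O(x)$. At $x = 0$, viewed on the whole space, the matrices $(\bI - \bA_b)^{\otimes j}$ are orthogonal projections whose ranges intersect exactly in the span of $\bv^{\otimes j}$. Their product in any order therefore has norm less than $1$ on the complement. By continuity, the norm of the remaining block stays bounded away from $1$ for small $x$. It follows that $\rho_j^{\RR} = 1 - jx\kappa + O(x^2)$, and so
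\[
\liminf_{x \downarrow 0}\ \frac{1 - \rho_j^{\RR}}{1 - \rho_j^{\WR}} \ge \kappa_B(-1) = c_B .
\]
Thus $c_B$ cannot be replaced by a smaller constant. \qed

\end{document}
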